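# Truthful and Arbitrage-Free Pricing of Private Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A market for private data must learn from data owners what their privacy is worth, and must quote prices that buyers cannot undercut by combining cheaper queries. Li, Li, Miklau and Suciu asked whether these two requirements, truthfulness and arbitrage-freeness, can be met together.

We show that they can, with a constant-factor loss in accuracy, when owner $i$ values a privacy loss $\varepsilon$ at $c_i\varepsilon^a$, with $1\le a\le2$, and the private rates $c_i$ are independent with known continuous distributions. We construct an arbitrage-free price list for all workloads of linear queries, in which answers may have a bounded bias. Each sale is truthful in dominant strategies and pays for itself. For every workload and budget, the mean squared error, averaged over the rates, is within a universal constant of that of every Bayesian truthful, individually rational auction with privacy losses at most 1. The competing auction may be designed for that workload alone and may use any private algorithm. Privacy is measured by concentrated differential privacy; for single queries the result also holds for pure differential privacy.

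Without distributions the two requirements conflict. With $n$ owners and linear costs, a truthful, individually rational, cost-recovering and arbitrage-free market that is accurate on every profile of rates must sometimes charge $\Omega(n)$ times what the Ghosh–Roth auction pays for the same count.

## 1 Introduction

The theory of markets for private data has two parts. Privacy auctions, introduced by Ghosh and Roth [16], elicit the owners' valuations and buy enough privacy to estimate one statistic. Query pricing, as developed by Li, Li, Miklau and Suciu [19], serves buyers who want many statistics and can combine the answers, but it takes the valuations as given. A working market needs both parts, and [19] ends by asking whether they can be joined.

Running an auction for each query does not join them. An auction pays inexpensive owners at a rate set by expensive ones, so a buyer can save money by splitting a query in two. Posting fixed offers removes this problem, but appears wasteful. An auction sees all the bids before it decides whose data to use and how to shape the noise. For a workload of many queries, the best decision about one owner depends on all the others.

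In this paper we prove that this freedom is worth only a constant factor. We assume that owner $i$ has cost $c_i\varepsilon^a$, for a public exponent $a\in[1,2]$, and that the rates $c_i$ are independent with known continuous distributions. An owner's data may depend arbitrarily on her rate. Our results relate truthfulness to three other concerns.

**Truthfulness and Arbitrage.** We define a price for every workload and accuracy requirement (Theorem 7). The prices are arbitrage-free and do not depend on the reports. In each sale an owner receives her favorite option from a menu of $O(\log n)$ options, and the price covers the payments whatever is reported. The noise distribution is fixed in advance, so the privacy loss for which an owner is paid includes what the answer reveals about her rate.

**Truthfulness and Accuracy.** Our main result is that these prices are nearly optimal (Theorem 9). Take any workload, and any Bayesian truthful, individually rational auction for it with privacy losses at most 1. If the auction spends $B$ in expectation and has mean squared error $R^2$, then our market sells the workload for at most $B$ with mean squared error $O(R^2)$. Both errors are averaged over the rates. The constant is large, but it is independent of the workload, the number of owners and the distributions. We use concentrated differential privacy in general, and also obtain pure differential privacy for single queries. The earlier optimality results for privacy auctions that we know of concern one scalar statistic [10, 14, 15, 16].

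**Truthfulness and Prior Knowledge.** One might instead ask for a market that uses no distributions and matches the Ghosh–Roth auction on every profile of rates. We show that arbitrage-freeness then forces an overcharge by a factor $\Omega(n)$, even if the market may be less accurate by a constant factor (Theorem 15).

Sect. 2 describes the model and Sect. 3 the market. The main theorem is proved in three steps. Sect. 4 replaces an arbitrary private algorithm by a linear one, Sect. 5 removes the dependence on other owners' reports, and Sect. 6 compares payments. Sect. 7 discusses markets without priors and the privacy of valuations. Related work and conclusions follow in Sect. 8 and Sect. 9.

## 2 Basic Concepts

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the semidefinite order.

### 2.1 The Participants

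**The market maker** is trusted and holds a database $x\in[-1,1]^n$, with $n\ge2$. Item $x_i$ belongs to owner $i$, who cannot falsify it.

**The buyer** wants to estimate $Wx$, where the *workload* $W\in\mathbb R^{k\times n}$ has columns $w_1,\dots,w_n$. A single linear query is the case $k=1$.

**The owners** lose privacy when an answer is released. As in [19], the loss is measured against the database $x^{(i)}$ in which $x_i$ is replaced by 0.

**Definition 1 (Privacy level).** A mechanism $\mathcal K$ guarantees *level* $\varepsilon$ to owner $i$ if, for all $x$ and all $\alpha>1$, the Rényi divergences of order $\alpha$ between $\mathcal K(x)$ and $\mathcal K(x^{(i)})$, in both directions, are at most $\alpha\varepsilon^2/2$.

This is a personalized form of concentrated differential privacy [4]. A pure privacy loss of at most $\varepsilon$, the measure used in [19], implies level $\varepsilon$ [4]. Independent releases with levels $\varepsilon_r$ together have level $(\sum_r\varepsilon_r^2)^{1/2}$.

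An owner who is guaranteed level $\varepsilon$ and paid $\mu$ has utility $\mu-c_i\varepsilon^a$, and utilities add over sales. The exponent $a=1$ gives the linear contracts of [16, 19]. Except in Sect. 7.1, the *rates* $c_i\ge0$ are independent, with known continuous distribution functions $F_i$. We assume neither regularity nor bounded support.

### 2.2 Truthful Auctions

We will compare our market with the following class.

**Definition 2 (Auction).** An *auction* for $W$ collects reports $c$ and tosses coins $\rho$. As a function of $\omega=(c,\rho)$ it chooses payments $\mu_i(\omega)$, levels $\varepsilon_i(\omega)$, and a randomized mechanism $\mathcal K_\omega:\{0,1\}^n\to\mathbb R^k$ that guarantees these levels.

Let $P_i(s)$ and $y_i(s)$ be the expectations of $\mu_i$ and $\varepsilon_i^a$ when owner $i$ reports $s$ and the others report their rates. The auction is *admissible* if all levels are at most 1 and, for all $s,s'$ in the support of $F_i$,
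$$P_i(s)-s\,y_i(s)\ \ge\ \max\{0,\ P_i(s')-s\,y_i(s')\}.\tag{1}$$
Its *budget* is $\mathbb E\sum_i\mu_i$. Its *error* is the supremum of $\mathbb E|\mathcal K_\omega(x)-Wx|^2$ over all rules that make each $x_i\in\{0,1\}$ a function of $c_i$.

Condition (1) is Bayesian truthfulness together with interim individual rationality. The restriction to levels at most 1 is also made in [14, 16]. Otherwise the definition is generous. An auction may sample owners, use biased or nonlinear estimators, and disclose the reports at no charge. It has to be private and accurate only on binary data.

## 3 Pricing Queries

### 3.1 Queries and Determinacy

When rates are unbounded, any fixed offer is sometimes refused. The owners who refuse may have atypical data, so we let the buyer specify a bias as well as a variance.

**Definition 3 (Query).** A *query* is a triple $Q=(W,\beta,v)$. An *answer* to $Q$ has the form $\widehat Wx+\eta$. Here $\eta$ is fresh noise with mean zero and $\mathbb E|\eta|^2\le v$. The matrix $\widehat W$ depends only on the reports and satisfies
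$$\mathbb E_c\ \max_{x\in[-1,1]^n}|(\widehat W-W)x|^2\le\beta^2 .$$

An answer has mean squared error at most $\beta^2+v$, however the data depend on the rates. When answers are combined, their noises are independent but their biases may add up.

**Definition 4 (Arbitrage-free).** Queries $Q_r=(W_r,\beta_r,v_r)$, for $r$ in a finite set, *determine* $Q=(W,\beta,v)$ if there are matrices $C_r$ with
$$\sum_rC_rW_r=W,\qquad \sum_r\|C_r\|\beta_r\le\beta,\qquad \sum_r\|C_r\|^2v_r\le v .$$
A price function $\pi$ is *arbitrage-free* if this implies $\pi(Q)\le\sum_r\pi(Q_r)$.

For single queries with zero bias, this is the definition in [19].

### 3.2 Menus and Micro-Payments

Let $m=\lceil\log_2n\rceil+1$. Put $\theta_{i0}=0$ and
$$\theta_{ij}=\min\{s:F_i(s)\ge1-2^{-j}\}\qquad(1\le j<m),$$
and let $\theta_{im}\le\infty$ be the top of the support of $F_i$. These thresholds increase strictly. The *tier* $t_i$ of owner $i$ is the least $j\ge1$ with $c_i\le\theta_{ij}$. Tiers are independent, and $f_j=\Pr(t_i=j)$ equals $2^{-j}$ for $j<m$ and $2^{1-m}$ for $j=m$. Hence
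$$f_j\le2f_{j+1}\quad(j<m),\qquad f_m\le1/n.\tag{2}$$

For $S\succeq0$, say that a vector $z$ is *$(\varepsilon,S)$-covered* if $zz^\top\preceq\varepsilon^2S$. Equivalently,
$$|\langle u,z\rangle|\le\varepsilon\sqrt{u^\top Su}\quad\text{for all }u.$$
For a fixed $S$, sums and averages of covered vectors are covered, with the corresponding sums and averages of the parameters $\varepsilon$. If $z$ is $(\varepsilon,S)$-covered, the Rényi divergences of order $\alpha$ between $N(z,S)$ and $N(0,S)$ are at most $\alpha\varepsilon^2/2$.

**Definition 5 (Plan).** A *plan* consists of a $k\times k$ matrix $\Sigma\succeq0$, levels $e_{i1}\ge\dots\ge e_{im}\ge e_{i,m+1}=0$, and $(e_{ij},\Sigma)$-covered vectors $V_{ij}\in\mathbb R^k$. To execute it, the market maker releases
$$\sum_iV_{it_i}x_i+N(0,\Sigma),\tag{3}$$
guarantees level $e_{it_i}$ to owner $i$, and pays her $\mu_{it_i}$, where
$$\mu_{ij}=\sum_{l=j}^m\theta_{il}\,(e_{il}^a-e_{i,l+1}^a).$$
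The *cost* of the plan is
$$\sum_i\mu_{i1}=\sum_{i,j}(\theta_{ij}-\theta_{i,j-1})\,e_{ij}^a.\tag{4}$$

If $\theta_{im}=\infty$ we require $e_{im}=0$ and read $\infty\cdot0$ as 0. An owner who reports more than $\theta_{im}$ is left out and paid nothing.

The bias of a plan depends on the array $Z_{ij}=V_{ij}-w_i$. We measure it with three semi-norms:
$$\phi(Z)^2=\sum_{i,j}f_j|Z_{ij}|^2,\qquad \psi(Z)^2=\max_g\ \mathbb E\Big|\sum_{i,j}f_jZ_{ij}g_{ij}\Big|^2,\qquad \mathcal B(Z)^2=6\big(\phi(Z)^2+\psi(Z)^2\big).$$
The maximum is over centered, jointly Gaussian arrays $g$ whose entries have variance at most 1. Adding independent noise shows that it is attained with all variances equal to 1. The following standard estimate is proved in the appendix.

**Lemma 6.** $\ \mathbb E\max_{x\in[-1,1]^n}\big|\sum_iZ_{it_i}x_i\big|^2\le\mathcal B(Z)^2$.

### 3.3 The Price Function

Define
$$\pi(W,\beta,v)=\min\{\text{cost of a plan}:\ \mathcal B(Z)\le\beta,\ \operatorname{tr}\Sigma\le v\}.\tag{5}$$
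If no plan is feasible, the price is infinite and the query is not sold. Otherwise the minimum exists, because the feasible plans of bounded cost form a compact set. For each query the market maker fixes an optimal plan, without looking at the reports, and executes it whenever that query is bought.

**Theorem 7.** *The function $\pi$ is arbitrage-free. In every sale:*

1. *the release answers the query and guarantees the stated levels;*
2. *reporting her rate maximizes each owner's utility and makes it nonnegative, whatever the others report;*
3. *the payments total at most the price, for all reports;*
4. *an owner with $w_i=0$ loses no privacy and is paid nothing.*

*Proof.* Claim 1 follows from Lemma 6 and the covering condition. For claim 2, an owner of rate $s$ who is placed in tier $j$ has utility
$$\sum_{l\ge j}(\theta_{il}-s)(e_{il}^a-e_{i,l+1}^a).$$
Her true tier selects exactly the terms with $\theta_{il}\ge s$, which is optimal and gives a nonnegative sum. Claim 3 holds because $\mu_{ij}\le\mu_{i1}$. If $w_i=0$, setting $V_{ij}=0$ and $e_{ij}=0$ for all $j$ increases neither $\phi$ nor $\psi$. The coefficients in (4) are positive, so an optimal plan does this, which gives claim 4.

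Now suppose that the $Q_r$ determine $Q$ and have optimal plans $(\Sigma^r,e^r,V^r)$. Put
$$\Sigma=\sum_rC_r\Sigma^rC_r^\top,\qquad e_{ij}=\Big(\sum_r(e^r_{ij})^a\Big)^{1/a},\qquad V_{ij}=\sum_rC_rV^r_{ij}.$$
By Cauchy–Schwarz and $a\le2$,
$$|\langle u,V_{ij}\rangle|\le\sum_re^r_{ij}\sqrt{u^\top C_r\Sigma^rC_r^\top u}\le e_{ij}\sqrt{u^\top\Sigma u},$$
so this is a plan. It satisfies $\operatorname{tr}\Sigma\le\sum_r\|C_r\|^2v_r\le v$ and $\mathcal B(Z)\le\sum_r\|C_r\|\mathcal B(Z^r)\le\beta$. By (4), its cost is $\sum_r\pi(Q_r)$. ∎

Reports do not move prices. Truthfulness therefore extends to any sequence of orders that buyers choose from the price list. We do not model an owner's attempts to steer later orders through her effect on earlier answers.

**Example 8.** Let $a=1$, and let a buyer ask for the sum of $n$ ratings whose owners have identically distributed rates. Fix $j<m$ and put $\delta=2^{-j}$. One plan gives weight 1 and level $1/\sqrt v$ to tiers $1,\dots,j$, and omits the other tiers. It costs $n\theta_{1j}/\sqrt v$ and has $\mathcal B(Z)^2=6(n\delta+n^2\delta^2)$. By accepting more bias, the buyer pays a lower quantile of the rates.

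With zero bias nobody can be omitted, and a single query $q$ has price $\sum_i\theta_{im}|q_i|/\sqrt v$. Up to the normalization of the noise, this is the linear-contract price of [19] at the highest possible rates.

We can now state the main result.

**Theorem 9.** *Suppose that an admissible auction for a workload $W$ has budget $B$ and error $R^2$. Then there are $\beta$ and $v$ such that*
$$\pi(W,\beta,v)\le B\qquad\text{and}\qquad\beta^2+v\le C R^2,$$
*where $C$ is a universal constant. One may take $C=4\cdot10^5$.*

We have not tried to optimize $C$.

## 4 Privacy Loss and Linear Mechanisms

In this section we extract a linear mechanism from an arbitrary one. We do so for a family of data distributions that matches the semi-norm $\psi$. Let $\Phi$ be the standard normal distribution function. A *correlation matrix* is a positive semidefinite matrix with unit diagonal.

**Lemma 10.** *Let $\mathcal K:\{0,1\}^n\to\mathbb R^k$ guarantee levels $\varepsilon_i\le1$, and let $\Gamma$ be an $n\times n$ correlation matrix. Draw $g\sim N(0,\Gamma)$ and then independent bits $x_i$ with means $\Phi(g_i)$. Suppose that $r=\mathbb E|\mathcal K(x)-Wx|^2$ is finite. Then there are a matrix $S\succeq0$ and a matrix $A$ with $(\varepsilon_i,S)$-covered columns $A_i$ such that*
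$$\operatorname{tr}S+\mathbb E|(A-W)g|^2\le 4\Pi\, r,$$
*where $\Pi=3.14159\ldots$*

*Proof.* Every $x$ has positive probability, so $\mathcal K(x)$ has a finite mean $M(x)$ and covariance $\Lambda(x)$. Let $\nabla_iM(x)$ be the value of $M$ with $x_i$ set to 1 minus its value with $x_i$ set to 0.

Let $x'$ be $x$ with bit $i$ flipped, and let $L$ be the density of $\mathcal K(x')$ relative to $\mathcal K(x)$. Definition 1 with $\alpha=2$ gives $\mathbb E(L-1)^2\le\exp(\varepsilon_i^2)-1\le2\varepsilon_i^2$. Thus, for fixed $x$ and any $u$,
$$|\langle u,\nabla_iM(x)\rangle|=\big|\mathbb E\,\langle u,\mathcal K(x)-M(x)\rangle(L-1)\big|\le\varepsilon_i\sqrt{2\,u^\top\Lambda(x)u}.\tag{6}$$

Put $\kappa=\mathbb E\,\Phi'(g_i)=(4\Pi)^{-1/2}$, and note that $0\le\Phi'\le\sqrt2\,\kappa$. Define
$$A_i=\kappa^{-1}\,\mathbb E[\Phi'(g_i)\nabla_iM(x)],\qquad S=4\,\mathbb E\Lambda(x).$$
By (6) and Jensen's inequality, $A_i$ is $(\varepsilon_i,S)$-covered.

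The function $h(g)=\mathbb E[M(x)-Wx\mid g]$ is a multilinear polynomial in the $\Phi(g_i)$, and
$$\partial_ih(g)=\Phi'(g_i)\,\mathbb E[\nabla_iM(x)-w_i\mid g].$$
Hence $\mathbb E\,\partial_ih=\kappa(A_i-w_i)$. Write $g=\Gamma^{1/2}z$ with $z$ standard normal. Gaussian integration by parts gives $\mathbb E[h(g)z^\top]=\kappa(A-W)\Gamma^{1/2}$. The coordinates of $z$ are orthonormal, so Bessel's inequality gives
$$\kappa^2\,\mathbb E|(A-W)g|^2\le\mathbb E|h(g)|^2\le\mathbb E|M(x)-Wx|^2 .$$
The lemma follows from $r=\mathbb E\operatorname{tr}\Lambda(x)+\mathbb E|M(x)-Wx|^2$. ∎

## 5 From Auctions to Menus

Applied to an auction, Lemma 10 yields weights $A(\omega)$ and a covariance $S(\omega)$ that depend on all the reports. A plan has one covariance, and the weight of an owner depends only on her own tier. Plain averaging does not suffice, since an owner may receive a high level precisely when the noise is large. We use a matrix-weighted average that discounts each outcome in the directions where its noise is unusually large.

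### 5.1 Averaging Covariances

**Lemma 11.** *Let $S\succeq0$ be a random matrix with finite mean $\bar S$. There is a random matrix $H$, a function of $S$, such that $\mathbb EH=I$ and, almost surely,*
$$HSH^\top\preceq\bar S,\qquad H\bar SH^\top\preceq4\bar S .$$
*In particular, if $z$ is $(\varepsilon,S)$-covered then $Hz$ is $(\varepsilon,\bar S)$-covered.*

*Proof.* First suppose that $\bar S=I$. Put $J=(I+S)^{-1}$ and $H=(\mathbb EJ)^{-1}J$. For $s\ge0$ we have $1/(1+s)\ge(3-s)/4$, so $\mathbb EJ\succeq I/2$ and $(\mathbb EJ)^{-2}\preceq4I$. Also $JSJ\preceq I/4$ and $J^2\preceq I$. Both inequalities follow.

If $\bar S$ is invertible, obtain $H'$ in this way from $\bar S^{-1/2}S\bar S^{-1/2}$, and take $H=\bar S^{1/2}H'\bar S^{-1/2}$. In general, $S$ vanishes almost surely on the kernel of $\bar S$. Apply the construction on the range of $\bar S$, and let $H$ be the identity on the kernel. ∎

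### 5.2 Removing the Dependence on Other Reports

The next theorem is the central step. It makes no use of incentives.

**Theorem 12.** *Consider an auction for $W$ with levels at most 1 and error $R^2$. Put $T=4\Pi R^2$ and $\bar\varepsilon_{ij}=\mathbb E[\varepsilon_i\mid t_i=j]$. There are $\Sigma\succeq0$ and $(\bar\varepsilon_{ij},\Sigma)$-covered vectors $V_{ij}$ such that $Z_{ij}=V_{ij}-w_i$ satisfies*
$$\operatorname{tr}\Sigma+\phi(Z)^2+\psi(Z)^2\le1047\,T.$$
*Moreover, $|w_i|^2\le4T$ for all $i$.*

*Proof.* For a correlation matrix $\Gamma$ indexed by the pairs $(i,j)$, let
$$\psi_\Gamma(Z)^2=\mathbb E\Big|\sum_{i,j}f_jZ_{ij}g_{ij}\Big|^2,\qquad g\sim N(0,\Gamma).$$
We first fix a correlation matrix $\Gamma_0$ and prove the bound with $\psi_{\Gamma_0}$ in place of $\psi$. We average twice. The first average controls $\phi$, and the second corrects the bias that the first leaves behind.

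For an array indexed by $(i,j)$, a subscript $t$ selects the entries $(i,t_i)$. Thus $g_t$ is a vector in $\mathbb R^n$ and $Z_t$ is a $k\times n$ matrix.

*Step 1: linearization.* Let $\Gamma=(\Gamma_0+I)/2$. Independently of $\omega$, draw $g\sim N(0,\Gamma)$ and then independent bits $X_{ij}$ with means $\Phi(g_{ij})$. For each value of $X$, the database $x=X_t$ is one of the rules allowed in Definition 2. The auction therefore has mean squared error at most $R^2$ on it.

Given $\omega$, this database is distributed as in Lemma 10, for a principal submatrix of $\Gamma$. The lemma provides $A=A(\omega)$ and $S=S(\omega)$ such that $A_i$ is $(\varepsilon_i,S)$-covered and $G=A-W$ satisfies
$$\mathbb E\operatorname{tr}S+\mathbb E|Gg_t|^2\le T.\tag{7}$$
Since $\Gamma\succeq I/2$, we also have $\mathbb E\|G\|_F^2\le2\,\mathbb E|Gg_t|^2$.

*Step 2: the first average.* Let $S_1=S+GG^\top$. Its mean $\bar S_1$ has trace at most $2T$. Since $w_i=A_i-G_i$ and $\varepsilon_i\le1$,
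$$w_iw_i^\top\preceq2A_iA_i^\top+2G_iG_i^\top\preceq2S_1.$$
Taking expectations gives
$$w_iw_i^\top\preceq2\bar S_1,\tag{8}$$
and in particular $|w_i|^2\le4T$.

Let $H_1$ be the matrix given by Lemma 11 for $S_1$, and put
$$V^0_{ij}=\mathbb E[H_1A_i\mid t_i=j].$$
This vector is $(\bar\varepsilon_{ij},\bar S_1)$-covered. The array $Z^0_{ij}=V^0_{ij}-w_i$ satisfies
$$Z^0_{it_i}=\mathbb E[H_1G_i\mid t_i]+D_iw_i,\qquad\text{where } D_i=\mathbb E[H_1-I\mid t_i].$$
For the first term, Jensen's inequality gives
$$\sum_i\mathbb E\big|\mathbb E[H_1G_i\mid t_i]\big|^2\le\mathbb E\operatorname{tr}(H_1GG^\top H_1^\top)\le\operatorname{tr}\bar S_1 .$$
For the second term we use the independence of the tiers. The matrices $D_i\bar S_1^{1/2}$ are the projections of $(H_1-I)\bar S_1^{1/2}$ on mutually orthogonal subspaces, namely the mean-zero functions of each $t_i$. By (8), Bessel's inequality and Lemma 11,
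$$\sum_i\mathbb E|D_iw_i|^2\le2\,\mathbb E\big\|(H_1-I)\bar S_1^{1/2}\big\|_F^2=2\big(\mathbb E\operatorname{tr}(H_1\bar S_1H_1^\top)-\operatorname{tr}\bar S_1\big)\le6\operatorname{tr}\bar S_1 .$$
Therefore
$$\phi(Z^0)^2\le(1+\sqrt6)^2\operatorname{tr}\bar S_1\le24\,T.\tag{9}$$

*Step 3: the second average.* Define
$$U=A-V^0_t=G-Z^0_t,\qquad b(g)=\sum_{i,j}f_jZ^0_{ij}g_{ij},\qquad \xi=Ug_t+b(g).$$
By (7) and (9), $\mathbb E\|U\|_F^2\le(\sqrt2+\sqrt{24})^2T\le40T$.

For fixed $g$, the vector $Z^0_tg_t$ is a sum of independent vectors, and its mean is $b(g)$. Hence
$$\mathbb E|Z^0_tg_t-b(g)|^2\le\mathbb E\sum_{i,j}f_j|Z^0_{ij}|^2g_{ij}^2=\phi(Z^0)^2.$$
Since $\xi=Gg_t-(Z^0_tg_t-b(g))$, we get $\mathbb E|\xi|^2\le(1+\sqrt{24})^2T\le35T$.

Now let
$$S_2=S+\bar S_1+UU^\top+\mathbb E_g[\xi\xi^\top].$$
This is a function of $\omega$ alone, and $\operatorname{tr}\bar S_2\le(1+2+40+35)T=78T$. Let $H_2$ be the matrix given by Lemma 11 for $S_2$, and put
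$$V_{ij}=V^0_{ij}+\mathbb E[H_2U_i\mid t_i=j],\qquad\Sigma=9\bar S_2 .$$
We check the three required bounds.

First, the column $U_i$ is $(\varepsilon_i+\bar\varepsilon_{it_i},S_2)$-covered, so $\mathbb E[H_2U_i\mid t_i=j]$ is $(2\bar\varepsilon_{ij},\bar S_2)$-covered. Since $\bar S_1\preceq\bar S_2$, the vector $V_{ij}$ is $(3\bar\varepsilon_{ij},\bar S_2)$-covered. That is, it is $(\bar\varepsilon_{ij},\Sigma)$-covered, and $\operatorname{tr}\Sigma\le702T$.

Second, $\mathbb E\|H_2U\|_F^2\le\operatorname{tr}\bar S_2$. Jensen's inequality and (9) give
$$\phi(Z)^2\le(\sqrt{24}+\sqrt{78})^2T\le189T.$$

Third, because $\mathbb EH_2=I$, for every $g$ we have
$$\sum_{i,j}f_jZ_{ij}g_{ij}=b(g)+\mathbb E_\omega[H_2Ug_t]=\mathbb E_\omega[H_2\xi].$$
Consequently
$$\psi_\Gamma(Z)^2\le\mathbb E_\omega\operatorname{tr}\big(H_2\,\mathbb E_g[\xi\xi^\top]\,H_2^\top\big)\le\operatorname{tr}\bar S_2\le78T.$$
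As $\Gamma_0\preceq2\Gamma$, this gives $\psi_{\Gamma_0}(Z)^2\le156T$. Altogether,
$$\operatorname{tr}\Sigma+\phi(Z)^2+\psi_{\Gamma_0}(Z)^2\le1047\,T.\tag{10}$$

*Step 4: one choice for all $\Gamma_0$.* The pairs $(V,\Sigma)$ with $\Sigma\succeq0$, $\operatorname{tr}\Sigma\le702T$ and $V_{ij}V_{ij}^\top\preceq\bar\varepsilon_{ij}^2\Sigma$ form a compact convex set that does not depend on $\Gamma_0$. The correlation matrices also form a compact convex set. The left side of (10) is continuous, convex in $(V,\Sigma)$ and affine in $\Gamma_0$. By the minimax theorem, one pair satisfies (10) for every $\Gamma_0$. ∎

## 6 Optimality of the Prices

It remains to pay for the plan. We give each tier the weights that Theorem 12 assigns to the next, more expensive, tier. This costs a constant factor in error and lets us compare payments without any assumption on the shape of $F_i$.

*Proof of Theorem 9.* Take $V,\Sigma,Z$ and $T$ from Theorem 12. Define
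$$e_{ij}=y_i(\theta_{ij})^{1/a},\quad V'_{ij}=V_{i,j+1}\quad(j<m),\qquad e_{im}=0,\quad V'_{im}=0.$$
The thresholds used here lie in the support of $F_i$. By (1), $y_i$ is non-increasing on that support, so the levels $e_{ij}$ are non-increasing in $j$. Every rate in tier $j+1$ exceeds $\theta_{ij}$, so Jensen's inequality gives $\bar\varepsilon_{i,j+1}\le e_{ij}$. Thus $(\Sigma,e,V')$ is a plan.

*Cost.* Let $u_i(s)=P_i(s)-s\,y_i(s)$. By (1), $u_i\ge0$ and
$$u_i(\theta_{i,j-1})\ge u_i(\theta_{ij})+(\theta_{ij}-\theta_{i,j-1})\,y_i(\theta_{ij})\qquad(2\le j<m).$$
Summing these inequalities gives
$$P_i(\theta_{i1})=\theta_{i1}y_i(\theta_{i1})+u_i(\theta_{i1})\ge\sum_{j<m}(\theta_{ij}-\theta_{i,j-1})\,e_{ij}^a=\mu_{i1}.$$
For $s\le\theta_{i1}$, condition (1) also gives $P_i(s)-P_i(\theta_{i1})\ge s\,(y_i(s)-y_i(\theta_{i1}))\ge0$. Such rates have probability $1/2$, and $P_i\ge0$ on the whole support. Hence $\mathbb EP_i(c_i)\ge\mu_{i1}/2$, and the plan costs at most $2B$. The plan $(4\Sigma,e/2,V')$ has the same bias and, as $a\ge1$, costs at most $B$.

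*Error.* Let $Z'_{ij}=V'_{ij}-w_i$ and $w=\max_i|w_i|$. Then $Z'_{ij}=Z_{i,j+1}$ for $j<m$, and $Z'_{im}=-w_i$. By (2),
$$\phi(Z')^2\le2\phi(Z)^2+w^2,\qquad\psi(Z')\le2\psi(Z)+w.$$
For the second bound, the variables $(f_j/f_{j+1})g_{ij}$ have variance at most 4, and the top tier contributes at most $nf_mw\le w$. It follows that
$$\mathcal B(Z')^2\le30\big(\phi(Z)^2+\psi(Z)^2\big)+36w^2 .$$
Take $\beta=\mathcal B(Z')$ and $v=4\operatorname{tr}\Sigma$. Then $\pi(W,\beta,v)\le B$, and
$$\beta^2+2v\le(30\cdot1047+144)\,T\le4\cdot10^5R^2.\tag{11}$$
This proves the theorem. ∎

The plan just constructed has levels at most $1/2$, so it obeys the restriction placed on the auction.

For single queries we can use the privacy measure and the noise distribution of [19].

**Corollary 13.** *For $k=1$, replace the noise in (3) by Laplace noise of scale $\sqrt\Sigma$, and charge $\pi(W,\beta,v/2)$ for the query $(W,\beta,v)$. Then the levels bound the pure privacy loss, and Theorems 7 and 9 hold for this market in single queries.*

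*Proof.* The pure loss of owner $i$ is at most $|V_{it_i}|/\sqrt\Sigma\le e_{it_i}$, and it is zero if $\Sigma=0$. The noise has variance $2\Sigma$. Halving all variances preserves determinacy, and (11) allows for the doubled variance. ∎

Definition 4 considers only linear combinations of answers. Theorem 9 also limits what other estimators can gain.

**Corollary 14.** *Suppose that a buyer spends $B$ on a fixed list of queries whose plans satisfy $\sum_r(e^r_{i1})^a\le1$ for all $i$. Suppose that some function of the answers estimates $Wx$ with error $R^2$, in the sense of Definition 2. Then the market sells $W$ directly for at most $B$, with mean squared error at most $CR^2$.*

*Proof.* The purchases followed by the estimator form an auction with levels $(\sum_r(e^r_{it_i})^a)^{1/a}$. By Theorem 7 it is admissible and has budget at most $B$. Apply Theorem 9. ∎

## 7 Discussion

### 7.1 Markets Without Priors

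Our market relies on the distributions $F_i$, and its accuracy is an average over the rates. The auction of Ghosh and Roth [16] needs no distributions and is accurate on every profile. We show that its prices cannot be approximated by arbitrage-free ones.

Let $a=1$, let the data be binary, and fix an integer $s\ge1$. To estimate the count $\sum_{i\in Y}x_i$, where $|Y|>s$, their auction excludes the $s$ most expensive members of $Y$ and adds Laplace noise of scale $s$. It buys level $1/s$ from the other members at the lowest excluded rate. Its root mean squared error is below $2s$, and its total payment satisfies
$$\mathrm{GR}_c(Y)\le\frac{|Y|}{s}\max_{i\in Y}c_i .$$

Write $(Y,\sigma)$ for the count on $Y$ with root mean squared error at most $\sigma$, on all reports and all data. A *prior-free market* sells such a count at a price $\pi_c(Y,\sigma)$ that may depend on the reports. It uses an auction that is truthful and individually rational on every profile, in expectation over its coins, and the price covers the expected payments.

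Adding two answers at most adds their errors. So any notion of arbitrage-freeness for these goods must include
$$\pi_c([n],2\sigma)\le\pi_c(Y,\sigma)+\pi_c([n]\setminus Y,\sigma).\tag{12}$$

**Theorem 15.** *Let $K\ge2$ be an integer and let $n\ge16Ks$. Suppose that a prior-free market sells $([n],2Ks)$ and all $(Y,Ks)$ with $|Y|>s$, and that these prices satisfy (12). If $\pi_c(Y,Ks)\le\lambda\,\mathrm{GR}_c(Y)$ for all $c$ and all such $Y$, then*
$$\lambda\ge\frac{n}{128K^2s}.$$

Without (12), running the Ghosh–Roth auction for each count achieves $\lambda=1$. The gap, which is $\Omega(n)$ for fixed $K$ and $s$, is thus due entirely to arbitrage-freeness.

*Proof.* Let $d=8Ks$. For $Y\subseteq[n]$, consider the profile with rate 1 on $Y$ and rate 0 elsewhere. Let $\mu_i(Y)$ and $\varepsilon_i(Y)$ be the expected payments and levels on this profile, in the auction for $([n],2Ks)$. By individual rationality, all $\mu_i(Y)$ are nonnegative.

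Suppose that $|Y|=d$. The databases $0$ and $\mathbf 1_Y$ have counts that differ by $d$, and the error is at most $d/4$. By Chebyshev's inequality, their output distributions are at total variation distance at least $1/2$. By Pinsker's inequality, changing bit $i$ moves the distribution by at most $\varepsilon_i(Y)/2$. Hence $\sum_{i\in Y}\varepsilon_i(Y)\ge1$.

An owner of rate 0 can report 1. Truthfulness and individual rationality therefore give
$$\mu_i(Y\setminus\{i\})\ge\mu_i(Y)\ge\varepsilon_i(Y)\qquad(i\in Y).$$
Sum over all $Y$ of size $d$ and all $i\in Y$. We find a set $Y'$ of size $d-1$ on whose profile the total payment, and hence the price of $([n],2Ks)$, is at least
$$\binom nd\Big/\binom n{d-1}=\frac{n-d+1}{d}\ge\frac n{2d}.$$
On the same profile, $\mathrm{GR}(Y')\le d/s$ and $\mathrm{GR}([n]\setminus Y')=0$. Both sets have more than $s$ members, so (12) gives $n/(2d)\le\lambda d/s$. ∎

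### 7.2 Private Valuations

A second concern raised in [19] is that prices and answers may disclose the valuations. In our market the prices are independent of the reports. The release (3) depends on the pair $(c_i,x_i)$ only through the shift $V_{it_i}x_i$. As long as micro-payments are confidential, the buyer's whole view of a sale is therefore within level $e_{it_i}$ of his view when owner $i$ is absent. This is the level for which she is paid.

Between two arbitrary pairs $(c_i,x_i)$ and $(c_i',x_i')$ the level is at most $2e_{i1}$. We do not claim to compensate every owner for this larger quantity, so there is no conflict with the impossibility result for sensitive valuations in [16].

Nor do we claim that each micro-payment is itself an arbitrage-free function of the query, as is required in [19]. The purpose of that condition is met directly. A fixed list of sales with levels $e_r$ has joint level $(\sum_re_r^2)^{1/2}$, and the owner receives at least $c_i\sum_re_r^a\ge c_i(\sum_re_r^2)^{a/2}$.

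### 7.3 Computing Prices

For a single query we may take $\Sigma=v$, and then $\psi(Z)=\sum_{i,j}f_j|Z_{ij}|$. So (5) is a convex program in $O(n\log n)$ variables, for every $a$.

For $a=2$, program (5) is a semidefinite program of polynomial size for every workload. The covering constraints are Schur complement conditions in the variables $e_{ij}^2$. If $M$ is the matrix with columns $f_jZ_{ij}$, then by duality $\psi(Z)^2$ is the least trace of a diagonal matrix that dominates $M^\top M$.

For $a<2$ and $k>1$ we make no claim about running time.

## 8 Related Work

Arbitrage-free pricing of noisy linear queries, with micro-payments to owners, is due to Li, Li, Miklau and Suciu [19]. They suggest offering owners a few contracts to choose from, following Aperjis and Huberman [3], but prove no guarantee for this suggestion. Later work treats general queries [11, 20], the sale of noisy models [9], and revenue-oriented pricing of general experiments [23]. These papers study the buyer's side of the market.

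Ghosh and Roth [16] introduced privacy auctions. They compare their auctions for a count with envy-free ones, and note that Bayesian optimal auctions were unknown. Dandekar, Fawaz and Ioannidis [10] treat one weighted sum. Fleischer and Lyu [15] make posted offers at quantiles of known distributions in order to estimate a count while protecting the valuations, and our menus extend that idea. Fallah, Makhdoumi, Malekian and Ozdaglar [14] estimate a scalar mean when rates are independent of the data. They show that linear estimators are optimal up to a logarithmic factor in the central model, and then optimize within that class. Chaudhuri and Courtade [7] study estimation when privacy demands are correlated with the data, without payments. Our benchmark ranges over all algorithms and all workloads.

Replacing an auction by independent offers with similar marginals is a familiar method in Bayesian mechanism design [8, 24]. Those analyses rest on matroid or submodular structure. Here owners can be complements, and Theorem 12 takes the place of that structure. The payment bound in Sect. 6 is a discrete form of Myerson's argument [21]. The source of overpayment in Theorem 15 resembles that in path auctions [2].

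For fixed tiers, the release (3) is an approximate factorization mechanism [13, 18]. Such mechanisms are nearly optimal for large datasets [13] and among unbiased mechanisms [22]. Inequality (6) is the Hammersley–Chapman–Robbins bound, which Nikolov and Tang [22] use for the latter result. Integration by parts against a prior is the device behind fingerprinting and score attacks [5, 6, 12]. Rounding a correlated Gaussian vector and keeping its linear part is a technique from proofs of Grothendieck's inequality [1]. Lemma 10 combines these three tools.

## 9 Conclusions

Truthfulness and arbitrage-freeness are compatible when owners have costs $c_i\varepsilon^a$, with $1\le a\le2$, and independent rates with known continuous distributions. One price list, backed by short menus and fixed noise, serves every linear workload. At any budget its error is within a constant of the best admissible auction designed for that workload. For profile-by-profile guarantees without distributions, arbitrage-freeness can cost a factor linear in the number of owners.

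Two questions remain. Does a constant-factor market exist when an owner's entire contract function is private? And can arbitrage-free prices with our guarantee be computed in polynomial time for general workloads under linear contracts?

## A Proof of Lemma 6

We use three standard facts [17]: symmetrization, the contraction principle for Rademacher sums, and the Efron–Stein inequality. Put $z_i=Z_{it_i}$. These vectors are independent, and
$$L:=\max_{x\in[-1,1]^n}\Big|\sum_iz_ix_i\Big|=\max_{|u|\le1}\sum_i|\langle u,z_i\rangle| .$$
Every array of signs, multiplied by one standard normal variable, is allowed in the definition of $\psi$. Hence
$$\max_{|u|\le1}\sum_i\mathbb E|\langle u,z_i\rangle|=\max_{s_{ij}=\pm1}\Big|\sum_{i,j}f_js_{ij}Z_{ij}\Big|\le\psi(Z).$$
Let $\sigma_i$ be independent uniform signs. Symmetrization, followed by contraction for the 1-Lipschitz absolute value, gives
$$\mathbb EL\le\psi(Z)+2\,\mathbb E\max_{|u|\le1}\sum_i\sigma_i|\langle u,z_i\rangle|\le\psi(Z)+2\,\mathbb E\Big|\sum_i\sigma_iz_i\Big|\le\psi(Z)+2\phi(Z).$$
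Deleting $z_i$ changes $L$ by at most $|z_i|$, so the Efron–Stein inequality gives $\operatorname{Var}L\le\phi(Z)^2$. Therefore
$$\mathbb EL^2\le(\psi(Z)+2\phi(Z))^2+\phi(Z)^2\le6\big(\psi(Z)^2+\phi(Z)^2\big).\qquad∎$$
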